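\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Secure Byzantine-Robust Learning at the Rate of Plain SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative training must hide each worker's updates and survive workers that lie. Existing methods pay for this in every round, through slower convergence and through secure nonlinear computation. We show that neither cost has to recur. For $n$ workers, of which a fraction $\alpha$ bounded away from $1/2$ is Byzantine, we give a two-server protocol for smooth non-convex learning. It reaches gradient norm $\varepsilon$, up to the unavoidable error from heterogeneous data, with $O(\varepsilon^{-4}/n+\varepsilon^{-2}+\alpha\varepsilon^{-2}\log^4n)$ stochastic gradients per worker. The leading term is that of parallel SGD without attackers, whereas earlier bounds give no speedup in $n$ when $\alpha$ is constant. The rate is optimal up to the logarithmic factor in its last term, even among algorithms without privacy. The entire run uses $\widetilde O(n^3)$ secure bit multiplications, whatever the model size, the number of rounds and the precision. Apart from sums of updates, it discloses $O(n\log n)$ bits in total.
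\end{abstract}

\section{Introduction}

Many models are trained on data that stays with its owners. Each owner, called a worker, repeatedly computes a gradient, and a server combines the gradients into an update. The server may learn private data from an individual gradient, and a \emph{Byzantine} worker may send a false one. We ask how much it must cost to prevent both.

Privacy alone is cheap. Secure aggregation reveals only the sum of the updates \cite{bonawitz}, and with two non-colluding servers it needs nothing but additions. Training then runs at the speed of parallel SGD. With $n$ workers and noise variance $\sigma^2$, each worker needs about $\sigma^2/(n\varepsilon^4)$ samples to bring the gradient norm down to $\varepsilon$.

Robustness has so far cost this speedup. If a fraction $\alpha$ of the workers is Byzantine, the best rate known to us under bounded variance has leading term
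\begin{equation}\label{eq:old}
\Big(\frac1n+\alpha\Big)\frac{\sigma^2}{\varepsilon^4}
\end{equation}
\cite{history,bucketing,mixing,shi,cafcor}. At a fixed $\alpha$, adding workers soon stops improving this bound.

Combining the two goals adds a second cost. He, Karimireddy and Jaggi \cite{hkj} showed how two servers can run a distance-based robust rule on secret-shared updates. For a model with $d$ parameters, their protocol performs $\Theta(n^2d)$ secure multiplications per round. It also shows all pairwise distances to one server in every round.

Our protocol trains with plain secure sums and occasionally \emph{audits} the stored shares. In a single round, attackers can shift the mean while looking like noise. To keep shifting it they must stay correlated with each other, while the noise of different honest workers, concatenated over many rounds, is nearly orthogonal. One spectral test on the concatenated updates therefore detects much smaller attacks than a test on any one round. It also covers many rounds at once, and it can be run on a digest whose size depends only on $n$.

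\textbf{Main contributions.} Let $t=\alpha n$. For an $L$-smooth objective with initial suboptimality $\Delta$, the protocol has the following properties.
\begin{itemize}[noitemsep]
\item \textbf{Full speedup under attack.} It reaches gradient norm $\varepsilon+O(\sqrt\alpha\,\zeta)$ with
\begin{equation}\label{eq:new}
O\Big(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta}{\varepsilon^2}+\frac{\alpha\sigma^2\log^4n}{\varepsilon^2}\Big)
\end{equation}
samples per worker (Theorem~\ref{thm:rate}). Here $\zeta$ bounds the heterogeneity in any single direction. To our knowledge, this rate is new even without privacy.
\item \textbf{Near optimality.} All three terms are necessary, apart from the factor $\log^4n$ (Theorem~\ref{thm:lower}).
\item \textbf{A fixed cryptographic budget.} The whole run uses $n^2t\,\mathrm{polylog}(n)$ Boolean Beaver triples (Theorem~\ref{thm:cost}). Workers upload two additive shares per round and no proofs.
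\item \textbf{Bounded disclosure.} A server, even in collusion with workers, learns only the opened sums and a list of ejections that takes $O(t\log n)$ bits (Theorem~\ref{thm:privacy}).
\end{itemize}

\section{Problem setup, privacy, and robustness}

Let $H\subseteq[n]$ be the set of honest workers. Worker $i\in H$ has a differentiable loss $f_i:\R^d\to\R$. The goal is to find a point where $f=\frac1{|H|}\sum_{i\in H}f_i$ has a small gradient.

\textbf{Optimization model.} We assume that the following bounds are known.
\begin{enumerate}[label=(A\arabic*),noitemsep]
\item $\nabla f$ is $L$-Lipschitz, and the initial model $w_0$ satisfies $f(w_0)-\inf f\le\Delta$.
\item Worker $i\in H$ can draw stochastic gradients at any $w$, with mean $\nabla f_i(w)$ and mean squared error at most $\sigma^2$. Every draw uses fresh independent randomness.
\item For every $w$ and every unit vector $v$, $\frac1{|H|}\sum_{i\in H}\ip{\nabla f_i(w)-\nabla f(w)}{v}^2\le\zeta^2$.
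\end{enumerate}
Assumption (A3), used for example in \cite{cafcor}, bounds the largest eigenvalue of the covariance of the local gradients. The more common assumption bounds its trace, which can be much larger. In one \emph{step}, each worker draws at most one stochastic gradient. In one \emph{round}, each worker uploads one vector.

\textbf{Security model.} The servers \textbf{S1} and \textbf{S2} follow the protocol, and all channels are private. The adversary may see the view of one server. Its computing power is unlimited.

\textbf{Byzantine robustness model.} At most $t$ workers, fixed in advance, are Byzantine, where $1\le t\le(1-\eta)n/2$. They may send anything, and a missing or malformed share is read as zero. Our robustness results hold even if they see the honest updates before choosing their own. We treat the margin $\eta\in(0,1)$ and the failure probability $\delta\in(0,1)$ as constants. The notation $O(\cdot)$ hides only factors that depend on these two, and $\widetilde O(\cdot)$ also hides powers of $\log n$.

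\textbf{Additive secret sharing.} To share $X\in\Z_q^d$, a worker sends a uniform $X^{(1)}$ to \textbf{S1} and $X^{(2)}=X-X^{(1)}$ to \textbf{S2}. Each server can apply a public linear map to its shares without interaction.

\textbf{Two-server computation.} The servers can privately evaluate a Boolean circuit, using one precomputed Beaver triple per AND gate \cite{gmw,beaver}. Appendix~\ref{app:security} recalls how. The number of triples is our measure of secure nonlinear work.

\section{Secure training protocol: two-server model}

The protocol takes a number of updates $K$, a step length $\gamma$, and a target noise level $s>0$. The batch size is $B=\max\{1,\lceil\sigma^2/s^2\rceil\}$, and the grid spacing is $\nu=s/\sqrt{nd}$. Put
\[
W=\lceil\log_2n\rceil^2,\qquad \ell=\lceil K/W\rceil,\qquad \ell_0=\lceil\ell/t\rceil .
\]
We split the $K$ updates into at most $W$ \emph{windows} of length $\ell$, and each window into at most $t$ \emph{epochs} of length $\ell_0$. The last part in each split may be shorter. For sufficiently large constants $C_1,C_2$, put
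\[
\Lambda=C_1\big(\ell(n\zeta^2+s^2)+ns^2\log^2n\big),\qquad
\Theta^2=\frac{1000\Lambda}{\eta^2\delta},\qquad \kappa=\lceil C_2\log n\rceil .
\]
The modulus $q$ is the least integer with $q\nu\ge50n\kappa(\sqrt{2L\Delta}+L\gamma K+s+\Theta)$.

\subsection{Non-robust secure aggregation}

Algorithm~\ref{alg:round} is the non-robust two-server sum of \cite{hkj}, taken over $\Z_q$ and restricted to a public set $A$ of \emph{active} workers. We add one local precaution. A worker replaces its minibatch gradient if it lies far from its other minibatches. This keeps rare large noise from being mistaken for an attack.

\begin{algorithm}[ht]
\caption{One round of secure aggregation}\label{alg:round}
\underline{\textbf{Setup}}: a public model $w$ and an active set $A$.

\underline{\textbf{Workers}}: each $i\in A$ does the following.
\begin{enumerate}[nosep]
\item Compute five independent averages $y_1,\dots,y_5$, each of $B$ stochastic gradients at $w$. Let $\rho_j$ be the third smallest of $\norm{y_j-y_1},\dots,\norm{y_j-y_5}$.
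\item Select $y_1$ if $\rho_1\le2s\sqrt n$. Otherwise select a $y_j$ with the smallest $\rho_j$.
\item Round the selection to the nearest $x_i\in\nu\Z^d$, and share $x_i/\nu\bmod q$.
\end{enumerate}
\underline{\textbf{Servers}}:
\begin{enumerate}[nosep]
\item Store the shares.
\item (\textbf{Open}) \textbf{S2} sends the sum of its shares over $A$. \textbf{S1} adds its own, lifts the result to $(-q/2,q/2]^d$, and multiplies by $\nu/|A|$ to get $z$. It publishes the model $w-\gamma z/\norm z$, or $w$ if $z=0$.
\end{enumerate}
\end{algorithm}

\subsection{Robust secure aggregation}

Algorithm~\ref{alg:train} ends each epoch with an audit of everything stored in the current window. The audit either passes or names one worker. That worker is ejected, and the epoch is played again. If $\ell_0=1$, no sum of the epoch has been opened yet, so the servers simply audit the remaining shares again. We call the $K$ rounds that are not discarded the \emph{kept} rounds.

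\begin{algorithm}[ht]
\caption{Two-server training with audits}\label{alg:train}
\underline{\textbf{Setup}}: $w=w_0$ and $A=[n]$. Stored shares are erased at the start of each window.

\underline{\textbf{Servers}}: for each epoch in turn, do the following.
\begin{enumerate}[nosep]
\item (\textbf{Checkpoint}) Save the current model.
\item (\textbf{Play}) Run Algorithm~\ref{alg:round} for each round of the epoch. Postpone \textbf{Open} in its last round.
\item (\textbf{Audit}) Run Algorithm~\ref{alg:audit}. If it names a worker:
\begin{enumerate}[nosep]
\item Remove that worker from $A$. If $2t$ workers have now been removed, stop and output $w_0$.
\item If $\ell_0>1$, erase this epoch's shares, restore the checkpoint and return to step 2. Otherwise repeat step 3.
\end{enumerate}
\item (\textbf{Update}) Perform the postponed \textbf{Open} with the current $A$.
\end{enumerate}
\underline{\textbf{Output}}: a uniformly random $\hat w$ among the models $w_0,\dots,w_{K-1}$ at which the kept rounds were played.
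\end{algorithm}

The audit starts by compressing each worker's stored shares to $m=n\kappa^2$ numbers of $O(\log n)$ bits. Choose a power of two $Q\ge2$ such that
\[
\varphi=\frac{\sqrt{(Q^2-1)/6}}{q\nu}\qquad\text{satisfies}\qquad \Gamma:=\frac1{\varphi\sqrt\kappa}\in[24\Theta,72\Theta].
\]
Such a $Q$ exists, because $\Gamma\ge24\Theta$ at $Q=2$ and doubling $Q$ divides $\Gamma$ by a factor between $2$ and $\sqrt5$. Let $P$ be the least power of two with $P\ge\Gamma\sqrt{n\kappa/\Lambda}$. Then $64\le P=O(\sqrt{n\kappa})$. Put $\omega=P\varphi\sqrt m$ and $\tau=\lceil\omega^2\Theta^2\rceil$.

\begin{algorithm}[ht]
\caption{Audit}\label{alg:audit}
\underline{\textbf{Setup}}: for $i\in A$, server $c\in\{1,2\}$ holds the concatenation $X_i^{(c)}\in\Z_q^D$ of its stored shares. After the shares have arrived, the servers exchange random strings and use their XOR as public coins.

\underline{\textbf{Servers, locally}}:
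\begin{enumerate}[nosep]
\item (\textbf{Digest}) Generate $r_1,\dots,r_m\in\Z^D$. Each entry is the difference of two numbers in $\{0,\dots,Q-1\}$, whose bits come from Nisan's generator (Appendix~\ref{app:audit}). Server $c$ computes
\[
Y_{ij}^{(c)}=\operatorname{round}\big(P\ip{r_j}{X_i^{(c)}}/q\big)\bmod P .
\]
\end{enumerate}
\underline{\textbf{Servers, in a secure circuit that outputs only the verdict}}:
\begin{enumerate}[nosep,start=2]
\item (\textbf{Unwrap}) Put $Y_{ij}=Y^{(1)}_{ij}+Y^{(2)}_{ij}\bmod P$. Put $o_j=0$ if more than half of the $Y_{ij}$, $i\in A$, are within circular distance $3P/8$ of $0$, and $o_j=P/2$ otherwise. Lift $Y_{ij}$ to $y_{ij}\in(o_j-P/2,o_j+P/2]$.
\item (\textbf{Test}) Let $\bar y$ be the mean of the vectors $y_i\in\Z^m$, and let $Z$ have rows $|A|(y_i-\bar y)$. For $\kappa$ random sign vectors $v_0$, compute $v=(Z^\top Z)^pv_0$ with $p=\lceil2\log_2(6m)\rceil$. Output \emph{pass} if none satisfies $\sum_{i\in A}\ip{y_i-\bar y}v^2>\tau\norm v^2$.
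\item (\textbf{Name}) Otherwise take the first $v$ that does. Let $M$ be a median of the numbers $\ip{y_i}v$. Name $i\in A$ with probability proportional to $(\ip{y_i}v-M)^2$, using a $\kappa$-bit random number.
\end{enumerate}
\end{algorithm}

\subsection{Salient features}

\textbf{Light workers.} Workers keep no state between rounds, never talk to each other, and take no part in audits.

\textbf{Arbitrary shares.} Byzantine workers may submit values that wrap around modulo $q$. The audit detects these too, so no range proofs are needed.

\textbf{Requirements.} Unlike \cite{hkj}, we need a fixed set of identified workers, and a worker that drops out counts towards $t$. The servers must also store one window of shares.

\section{Theoretical guarantees}

\subsection{Accuracy}

In a round played at $w$, let $g\in\nu\Z^d$ be the grid point nearest to $\nabla f(w)$. For a Byzantine worker, let $x_i$ be a grid point nearest to $g$ among those for which $x_i/\nu$ is congruent modulo $q$ to the sum of its shares. For the analysis, imagine that ejected honest workers keep computing their $x_i$. The \emph{deviation} of worker $i$ is $x_i-g$. At an audit, its \emph{record} $u_i$ is the concatenation of its deviations in the stored rounds.

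For a set $S$ of workers, define the operator norm
\[
\norm u_S=\max\Big\{\Big\lVert\sum_{i\in S}a_iu_i\Big\rVert:\sum_{i\in S}a_i^2\le1\Big\}.
\]
It cannot grow when workers or coordinates are deleted. Moreover,
\begin{equation}\label{eq:subset}
\Big\lVert\sum_{i\in S'}u_i\Big\rVert^2\le|S'|\,\norm u_S^2\qquad\text{for all }S'\subseteq S .
\end{equation}

\begin{lemma}[Honest records]\label{lem:honest}
With probability at least $1-\delta/5$, every audit has $\norm u_H^2\le\Lambda$, and the sum of $\norm{\sum_{i\in H}(x_i-g)}^2$ over all played rounds is $O(Kns^2)$.
\end{lemma}

The noise of a single round can already contribute $ns^2$ to $\norm u_H^2$. The lemma says that $\ell$ rounds contribute only $O(\ell s^2+ns^2\log^2n)$, rather than $\ell ns^2$. This gap is the source of the speedup.

Call an audit \emph{regular} if $\norm u_H^2\le\Lambda$ and at most $\eta t$ honest workers have been ejected before it. Put $\beta=\delta/(10t(W+2))$.

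\begin{lemma}[Audits]\label{lem:audit}
Fix the inputs of a regular audit. There is an event $\cG$ over its coins, with $\Pr(\cG)\ge1-\beta$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item on $\cG$, if the audit passes, then $\norm u_A\le16\Theta$;
\item $\Pr(\cG\text{ and an honest worker is named})\le\frac{\eta\delta}{20}\Pr(\text{a worker is named})$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Accuracy of the aggregates]\label{thm:accuracy}
Under any attack, the following holds with probability at least $1-\delta/2$. Algorithm~\ref{alg:train} completes all epochs, it ejects at most $\eta t$ honest workers, and the aggregates of the kept rounds satisfy
\[
\frac1K\sum_{k=0}^{K-1}\norm{z_k-\nabla f(w_k)}^2=O\Big(\frac{s^2}n+\alpha\zeta^2+\frac{\alpha s^2\log^4n}K\Big).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. For comparison, a rule that sees one round in isolation has worst-case squared error $\Omega(\alpha s^2)$ \cite{history}. Theorem~\ref{thm:accuracy} pays that amount only $O(\log^4n)$ times in the whole run.

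\subsection{Convergence}

\begin{theorem}[Rate]\label{thm:rate}
Let $0<\varepsilon\le\sqrt{L\Delta}$. For suitable $K,\gamma,s$, Algorithm~\ref{alg:train} takes $O(L\Delta/\varepsilon^2)$ rounds and the number of steps in \eqref{eq:new}. Under any attack, with probability at least $1-\delta$,
\[
\norm{\nabla f(\hat w)}\le\varepsilon+O(\sqrt\alpha\,\zeta).
\]
\end{theorem}

\begin{proof}
Put $\varepsilon'=\delta\varepsilon/7$, $\gamma=\varepsilon'/L$ and $K=\lceil L\Delta/\varepsilon'^2\rceil$. Put $s^2=c\,\varepsilon'^2/(1/n+\alpha\log^4n/K)$ and $e_k=z_k-\nabla f(w_k)$. If the constant $c$ is small enough, then on the event of Theorem~\ref{thm:accuracy} the average of $\norm{e_k}$ is at most $\varepsilon'+O(\sqrt\alpha\zeta)$.

We have $\ip{\nabla f(w_k)}{z_k/\norm{z_k}}\ge\norm{z_k}-\norm{e_k}\ge\norm{\nabla f(w_k)}-2\norm{e_k}$. This also holds for $z_k=0$, with the direction read as zero. By smoothness,
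\[
f(w_{k+1})\le f(w_k)-\gamma\norm{\nabla f(w_k)}+2\gamma\norm{e_k}+L\gamma^2/2 .
\]
Summing over $k$ gives $\frac1K\sum_k\norm{\nabla f(w_k)}\le\frac72\varepsilon'+O(\sqrt\alpha\zeta)$. By Markov's inequality, $\norm{\nabla f(\hat w)}$ exceeds $2/\delta$ times this bound with probability at most $\delta/2$.

At most $5K$ rounds are played (Theorem~\ref{thm:cost}), each of $5B$ steps. The number of steps is therefore $O(K+K\sigma^2/s^2)$, which is \eqref{eq:new}.
\end{proof}

An error of order $\sqrt\alpha\,\zeta$ is unavoidable, already in one dimension \cite{bucketing}. The number of steps is also nearly the least possible.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\zeta=0$, let $\varepsilon\le c\sqrt{L\Delta}$ for a small absolute constant $c$, and let $d$ be large enough. Suppose an algorithm, private or not, outputs $\hat w$ with $\norm{\nabla f(\hat w)}\le\varepsilon$ with probability at least $2/3$, on every instance and under every attack. Then its worst-case number of steps is
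\[
\Omega\Big(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta}{\varepsilon^2}+\frac{\alpha\sigma^2}{\varepsilon^2}\Big).
\]
\end{theorem}

This theorem assembles known arguments \cite{arjevani,history}. What is new is that Theorem~\ref{thm:rate} meets it.

\subsection{Privacy}

\begin{theorem}[Privacy]\label{thm:privacy}
Consider a coalition of one server and any set of workers, where the workers may deviate arbitrarily. Its view can be simulated exactly from its own inputs, the opened sums, and the coins and verdicts of the audits. The sequence of all verdicts takes at most $2^{O(t\log n)}$ values.
\end{theorem}

The proof is in Appendix~\ref{app:security}. The theorem is a statement of input privacy, and it does not limit what the opened sums imply. These include sums from discarded rounds. Comparing sums before and after an ejection can reveal information about the ejected worker, as with any change of participants in secure aggregation \cite{multiround}.

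\section{Analysis of overhead}

\begin{theorem}[Cost]\label{thm:cost}
Every execution of Algorithm~\ref{alg:train} plays at most $K+4\ell\le5K$ rounds, performs at most $t(W+2)$ audits, and uses $\widetilde O(n^2t)$ Boolean triples. The servers exchange at most one vector in $\Z_q^d$ per round, plus $\widetilde O(n^2t)\log^2(qdK)$ bits in total.
\end{theorem}

\begin{proof}
At most $tW$ audits pass and at most $2t$ name a worker. Rounds are discarded only if $\ell_0>1$. In that case $\ell>t$, so $\ell_0\le2\ell/t$, and at most $2t\ell_0\le4\ell$ rounds are discarded.

The input of the audit circuit consists of $2nm=\widetilde O(n^2)$ numbers of $O(\log n)$ bits, and $\tau$ also has $O(\log n)$ bits. \textbf{Unwrap} takes $O(nm)$ arithmetic operations. \textbf{Test} multiplies a vector by $Z$ or $Z^\top$ a total of $O(\kappa p)$ times, in exact arithmetic on integers of $O(\log^2n)$ bits. \textbf{Name} needs a sorting network and prefix sums. Hence the circuit has $\widetilde O(n^2)$ gates, each costing $O(1)$ triples and bits. The coins of one audit take $\widetilde O(n^2)\log^2(qdK)$ bits (Appendix~\ref{app:audit}).
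\end{proof}

Over $K$ rounds, the protocol of \cite{hkj} uses $\Theta(n^2dK)$ secure multiplications and discloses $\binom n2K$ distances. In our protocol neither the multiplications nor the additional disclosure depend on $d$ or $K$. Local work does depend on them, because in each audit a server applies an $m\times D$ matrix, with $D\le d\ell$, to each worker's shares. We have not optimized constants or run experiments.

\section{Literature review}

\textbf{Secure aggregation.} Our model and Algorithm~\ref{alg:round} come from \cite{hkj}. Later work combines privacy and robustness in other trust models \cite{brea,elsa,xia,giskard}. The protocols of this kind that we know perform their nonlinear step in every round. Prio \cite{prio} has each worker prove that its input is valid, and such proofs can be short \cite{flpcp}. They can enforce a norm bound, but they do not test correlations between workers. Random projections are used to check the norms of shared vectors in \cite{p4p,pine}, and running a secure circuit on a sketch goes back to \cite{approx}. Checking a segment, removing suspects and repeating the segment is the player elimination method of Hirt, Maurer and Przydatek \cite{hmp}.

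\textbf{Byzantine-robust SGD.} Alistarh, Allen-Zhu and Li \cite{aal} eject workers by comparing running sums of their gradients. They show that for convex objectives the leading term must depend on $\alpha$. The non-convex extension \cite{safeguard} assumes bounded noise and has the factor $\alpha^2+1/n$ in its $\varepsilon^{-4}$ term. Worker momentum gives \eqref{eq:old} under bounded variance \cite{history}, and this extends to heterogeneous data \cite{bucketing,mixing}. Spectral filtering within each round gives the error $\sqrt\alpha\,\zeta$ under (A3), but keeps the term \eqref{eq:old} \cite{cafcor}. Shi et al.\ \cite{shi} prove a lower bound of the form \eqref{eq:old} for methods that see the workers through a worst-case robust aggregator. Our protocol is outside that class. Gorbunov et al.\ \cite{btard} recover the rate of parallel SGD by letting workers recompute each other's gradients, which requires shared data.

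\textbf{Spectral tests.} Removing points by their scores along a top eigenvector is the filtering method of robust statistics \cite{filter}. Detecting a coalition through its correlations over many rounds is the idea behind the Byzantine agreement protocols of King and Saia \cite{kingsaia} and of Huang, Pettie and Zhu \cite{hpz}. We bring that idea to stochastic optimization. The selection rule in Algorithm~\ref{alg:round} adapts the median-of-means estimator analyzed in \cite{hsu}.

\section{Conclusion}

For smooth non-convex learning, privacy and Byzantine robustness are compatible with the full speedup of parallel SGD. The secure nonlinear work can be fixed in advance, independently of the model and of the length of training. We do not know whether the factor $\log^4n$ can be removed, and we do not claim that $\widetilde O(n^2t)$ triples is optimal. Tolerating a server that deviates from the protocol is also left open.

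\appendix
\part*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:honest}}

In a round played at $w$, write the deviation of an honest worker as
\[
x_i-g=\big(\nabla f_i(w)-\nabla f(w)\big)+\xi_i .
\]
Given the past, the vectors $\xi_i$, $i\in H$, are independent. In the first two parts below, expectations are conditional on the past.

\textbf{One worker.} We claim that
\begin{equation}\label{eq:moments}
\norm{\E\xi_i}\le\frac{12s}{\sqrt n},\qquad \E\norm{\xi_i}^2\le64s^2,\qquad \E\big(\norm{\xi_i}^2-64ns^2\big)_+\le\frac{90s^2}{n^2}.
\end{equation}
For the five averages in Algorithm~\ref{alg:round}, put $a_j=\norm{y_j-\nabla f_i(w)}$, and let $\mu$ be the median of $a_1,\dots,a_5$. Since $\E a_j^2\le s^2$, independence gives $\Pr(\mu^2>xs^2)\le\binom53x^{-3}$. Integrating this bound,
\[
\E\mu^2\le4s^2,\qquad \E(\mu^2-ns^2)_+\le5s^2/n^2 .
\]
The ball of radius $\mu$ around $\nabla f_i(w)$ contains three of the five averages, and so does the ball of radius $\rho_j$ around $y_j$. Hence $\rho_j\le a_j+\mu$ and $a_j\le\rho_j+\mu$. In particular $\min_j\rho_j\le2\mu$, and a minimizer has $a_j\le3\mu$. The selected vector $y$ therefore satisfies
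\[
\norm{y-\nabla f_i(w)}\le\min\{a_1,2s\sqrt n\}+3\mu .
\]
By Minkowski's inequality, $\E(a_1+3\mu)^2\le49s^2$ and $\E(a_1+\mu)^2\le9s^2$. The event $F=\{\rho_1>2s\sqrt n\}$ thus has probability at most $9/(4n)$. Outside $F$ we have $y=y_1$, and on $F$ we have $\norm{y-y_1}\le a_1+3\mu$. As $y_1$ is unbiased, Cauchy--Schwarz gives $\norm{\E y-\nabla f_i(w)}\le10.5s/\sqrt n$.

Finally, $\xi_i$ differs from $y-\nabla f_i(w)$ by two rounding errors, each of norm at most $s/(2\sqrt n)$. This gives the first two bounds in \eqref{eq:moments}. It also gives $\norm{\xi_i}^2\le18ns^2+18\mu^2$, which implies the third.

\textbf{One round.} Let $G=(\ip{\xi_i}{\xi_j})_{i,j\in H}$ and $V=\tr G$. For a unit vector $a\in\R^H$, independence and \eqref{eq:moments} give
\begin{equation}\label{eq:gram}
\E\,a^\top Ga\le\sum_ia_i^2\,\E\norm{\xi_i}^2+\Big\lVert\sum_ia_i\E\xi_i\Big\rVert^2\le208s^2 .
\end{equation}
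Put $b=64ns^2$, $R=b(2+2\ln n)$ and $V'=\sum_i\min\{\norm{\xi_i}^2,b\}$. Since $e^x\le1+2x$ on $[0,1]$ and $\E V'\le b$, independence gives $\E e^{V'/b}\le e^2$. So $\E(V'-R)_+\le b\,\E e^{(V'-R)/b}\le64s^2/n$. Together with the third bound in \eqref{eq:moments},
\begin{equation}\label{eq:excess}
\E(V-R)_+\le154s^2/n .
\end{equation}
Let $G'=G$ if $V\le R$, and $G'=(R/V)G$ otherwise. Then
\[
0\preceq G'\preceq RI,\qquad \E G'\preceq208s^2I,\qquad G\preceq G'+(V-R)_+I .
\]

\textbf{One window.} A window has at most $5\ell$ played rounds, counting discarded ones. Whether a round is played is decided before its samples are drawn. List the matrices $G'_k$ of the window, padded with zeros to length $5\ell$. Given the past, $\E\exp(G'_k/R)\preceq(1+416s^2/R)I$. As in \cite{aw}, repeated use of the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ gives
\[
\E\tr\exp\Big(\sum_kG'_k/R\Big)\le n\exp(2080\,\ell s^2/R).
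\]
By Markov's inequality and a union bound, with probability at least $1-\delta/15$ every window has
\[
\lambda_{\max}\Big(\sum_kG'_k\Big)\le2080\,\ell s^2+R\ln(15nW/\delta)=O(\ell s^2+ns^2\log^2n).
\]
By \eqref{eq:excess}, with probability at least $1-\delta/15$, the sum of $(V-R)_+$ over all played rounds is $O(Ks^2/n)$. This is $O(\ell s^2)$, because $K\le W\ell$ and $W=O(n)$.

For the concatenation of the $\xi_i$ over a set of rounds, the square of $\norm\cdot_H$ is the largest eigenvalue of the sum of the corresponding matrices $G$. It is therefore $O(\ell s^2+ns^2\log^2n)$ for every subset of the rounds of a window. An audit covers at most $\ell$ rounds. By (A3), the terms $\nabla f_i-\nabla f$, concatenated over these rounds, have squared operator norm at most $\ell n\zeta^2$. The triangle inequality gives $\norm u_H^2\le\Lambda$ for large $C_1$.

For the last assertion, $\sum_{i\in H}(x_i-g)=\sum_{i\in H}\xi_i$, whose expected squared norm is at most $208ns^2$ by \eqref{eq:gram}. Sum over at most $5K$ rounds and apply Markov's inequality with failure probability $\delta/15$. \qed

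\subsection{Proof of Lemma~\ref{lem:audit}}\label{app:audit}

Let $A_H=A\cap H$. Regularity and $t\le(1-\eta)n/2$ give
\begin{equation}\label{eq:majority}
|A_H|\ge n-(1+\eta)t\ge n/2,\qquad |A_H|-|A\setminus H|\ge\eta n/2 .
\end{equation}
Define the \emph{spread} $\spr_S(u)$ like $\norm u_S$, with the added constraint $\sum_ia_i=0$. It is unchanged by a common translation of the vectors. If $\bar u_S$ is their mean over $S$, then
\[
\spr_S(u)^2=\max_{\norm v=1}\sum_{i\in S}\ip{u_i-\bar u_S}v^2 .
\]
Call the unwrapped digests $y$ \emph{faithful} if
\begin{enumerate}[label=(\alph*),nosep]
\item $\spr_{A_H}(y)\le3\omega\sqrt\Lambda$, and
\item $\spr_A(y)\le2\omega\Theta$ implies $\spr_A(u)\le6\Theta$.
\end{enumerate}
We first show that the digests are likely to be faithful when the bits defining the $r_j$ are independent and uniform.

\textbf{Random projections.} Put $\theta_{ij}=\ip{r_j}{u_i}/(q\nu)$ and $\theta_i=(\theta_{ij})_{j\le m}$. Each $\theta_{ij}$ is a weighted sum of independent signs, with variance $\varphi^2\norm{u_i}^2$. Call $i\in A$ \emph{near} if $\norm{u_i}\le\Gamma$, and \emph{far} otherwise. Honest workers are near. Consider three events.
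\begin{enumerate}[label=(E\arabic*),nosep]
\item For all $a\in\R^A$, $\ \frac12\norm{\sum_ia_iu_i}\le\norm{\sum_ia_i\theta_i}/(\varphi\sqrt m)\le2\norm{\sum_ia_iu_i}$.
\item For all near $i$ and all $j$, $\ |\theta_{ij}|\le1/40$.
\item For all far $i$, $\ \sum_j\dist(\theta_{ij},\Z)^2\ge m/(4\kappa)$.
\end{enumerate}

An $m\times k$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has all singular values within $C(\sqrt k+x)$ of $\sqrt m$, with probability at least $1-2e^{-x^2}$ \cite[Theorem 4.6.1]{vershynin}. Apply this to the normalized $r_j$, restricted to the span of the $u_i$, with $k\le n$ and $x=\sqrt\kappa$. It shows that (E1) fails with probability at most $2e^{-\kappa}$. Since $\varphi^2\Gamma^2=1/\kappa$, Hoeffding's inequality shows that (E2) fails with probability at most $2nm\,e^{-\kappa/3200}$.

For (E3), let $r$ be one entry of $r_j$ and let $|x|\le1/2$. Then
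\[
\E e^{2\pi\mathrm{i}rx}=\prod_{l=0}^{\log_2Q-1}\cos^2(\pi2^lx)\le\exp\big(-\pi^2\min\{Q^2x^2/4,\,1/16\}\big).
\]
To see the inequality, keep only the largest $l$ in the product with $2^l|x|\le1/2$, and use $\cos^2(\pi x')\le e^{-\pi^2x'^2}$ for $|x'|\le1/2$. Either $2^l=Q/2$ or $2^l|x|>1/4$.

All coordinates of $u_i/(q\nu)$ lie in $[-1/2,1/2]$, and $Q^2/(q\nu)^2\ge6\varphi^2$. Multiplying over the coordinates, a far worker has, for $\kappa\ge24$,
\[
\E\cos(2\pi\theta_{ij})\le\exp\big(-3\pi^2/(2\kappa)\big)\le1-\pi^2/\kappa .
\]
Since $1-\cos(2\pi x)\le2\pi^2\dist(x,\Z)^2$, we get $\E\dist(\theta_{ij},\Z)^2\ge1/(2\kappa)$. These variables lie in $[0,1]$ and are independent over $j$. By the Chernoff bound, (E3) fails with probability at most $ne^{-m/(16\kappa)}$. For large $C_2$, all three events hold together with probability at least $1-\beta/3$.

\textbf{Unwrapping.} Assume (E1)--(E3). Let $\mathbf g$ be the concatenation of the grid points $g$ of the stored rounds, and put $c_j=P\ip{r_j}{\mathbf g}/(q\nu)$. Then
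\[
y_{ij}\equiv c_j+P\theta_{ij}+e_{ij}\pmod P,\qquad|e_{ij}|\le1 .
\]
By (E2), the values of near workers are within circular distance $P/20$ of $c_j$. We claim that $o_j$ is within circular distance $17P/40$ of $c_j$. If $o_j=0$, then by \eqref{eq:majority} some honest value is within $3P/8$ of $0$. If $o_j=P/2$, then some honest value is farther than $3P/8$ from $0$, hence within $P/8$ of $P/2$. The claim follows in both cases.

Shift $c_j$ by a multiple of $P$ so that $|c_j-o_j|\le17P/40$. As $17/40+1/20<1/2$, the congruence above is then an equality for every near worker.

Put $\hat y_i=(y_i-c)/\omega$. By the choice of $P$, the matrix $(e_{ij}/\omega)$ has Frobenius norm at most $\sqrt n/(P\varphi)\le\sqrt\Lambda$. With (E1), this gives $\norm{\hat y}_{A_H}\le3\sqrt\Lambda$, which proves (a).

By (E3), a far worker has $\norm{\hat y_i}\ge\Gamma/2-\sqrt\Lambda$. Its distance from any honest $\hat y_{i'}$ is then at least $\Gamma/2-4\sqrt\Lambda\ge8\Theta$. If $\spr_A(\hat y)\le2\Theta$, all pairwise distances are at most $2\sqrt2\,\Theta$, so every active worker is near. In that case (E1) gives $\spr_A(u)\le2(2\Theta+\sqrt\Lambda)\le6\Theta$. This proves (b).

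\textbf{A short seed.} We derandomize as in \cite{indyk}. With the inputs fixed, faithfulness is determined by the at most $2nm$ residues $\ip{r_j}{X_i^{(c)}}\bmod q$. They can be computed in one pass over the $N=2mD\log_2Q$ random bits, with $S_0=2nm\lceil\log_2q\rceil$ bits of memory. Nisan's generator \cite{nisan}, with a seed of $O((S_0+\log(N/\beta))\log N)$ bits, changes the acceptance probability of any read-once branching program of width $2^{S_0}$ and length $N$ by at most $\beta/3$. This uses no computational assumption. The seed has $\widetilde O(n^2)\log^2(qdK)$ bits, and the digests are faithful with probability at least $1-2\beta/3$.

\textbf{The power method.} Let $\lambda=|A|^2\spr_A(y)^2$ be the largest eigenvalue of $Z^\top Z$, and let $v_*$ be a corresponding unit eigenvector. By the Paley--Zygmund inequality, a random sign vector has $\ip{v_0}{v_*}^2\ge1/2$ with probability at least $1/12$. Let $\cG$ be the event that the digests are faithful and that one of the $\kappa$ starting vectors has this property. Then $\Pr(\cG)\ge1-\beta$ for large $C_2$.

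Suppose $\lambda>0$ and consider such a starting vector. Then $\norm v^2\ge\lambda^{2p}/2$. Eigenvalues below $3\lambda/4$ contribute at most $m(3\lambda/4)^{2p}\le\lambda^{2p}/6$ to $\norm v^2$. Hence $\norm{Zv}^2\ge\frac34\cdot\frac23\lambda\norm v^2=\lambda\norm v^2/2$.

\textbf{Proof of (i).} Note that $\omega\Theta\ge1$. On $\cG$, a pass therefore implies $\spr_A(y)^2\le2\tau\le4\omega^2\Theta^2$, and (b) gives $\spr_A(u)\le6\Theta$. For a unit vector $a\in\R^A$, let $a'$ be constant on $A_H$ and zero elsewhere, with $\sum_ia'_i=\sum_ia_i$. By \eqref{eq:majority}, $\norm{a'}\le\sqrt2$. The entries of $a-a'$ sum to zero, so
\[
\Big\lVert\sum_ia_iu_i\Big\rVert\le(1+\sqrt2)\,6\Theta+\sqrt{2\Lambda}\le16\Theta .
\]

\textbf{Proof of (ii).} Fix all coins except the last draw, so that $\cG$ holds and \textbf{Name} is reached. Put $\pi_i=\ip{y_i}v$, and let $\bar\pi$ be their mean over $A_H$. By (a),
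\[
\Sigma:=\sum_{i\in A_H}(\pi_i-\bar\pi)^2\le9\omega^2\Lambda\norm v^2 .
\]
By \eqref{eq:majority}, at least $\eta n/4$ honest active workers have $\pi_i\ge M$, and at least $\eta n/4$ have $\pi_i\le M$. Thus $(M-\bar\pi)^2\le4\Sigma/(\eta n)$. The honest scores therefore add up to
\[
\Sigma+|A_H|(M-\bar\pi)^2\le5\Sigma/\eta .
\]
The mean minimizes squared deviations, so all scores add up to more than $\tau\norm v^2\ge\omega^2\Theta^2\norm v^2$. Drawing with $\kappa$ bits changes each probability by at most $2^{-\kappa}$. An honest worker is thus named with probability at most $45\Lambda/(\eta\Theta^2)+n2^{-\kappa}\le\eta\delta/20$. \qed

\subsection{Proof of Theorem~\ref{thm:accuracy}}

\textbf{All audits are regular.} The inputs of each audit, and its regularity, are fixed before its coins are drawn. With probability at least $1-\delta/10$, the event $\cG$ holds in every regular audit. Let $N_H$ count the regular audits in which $\cG$ holds and an honest worker is named. At most $2t$ workers are ever named, so Lemma~\ref{lem:audit}(ii) gives $\E N_H\le\eta\delta t/10$. Hence $N_H\le\eta t$ with probability at least $1-\delta/10$.

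Assume these two events and that of Lemma~\ref{lem:honest}. Together they have probability at least $1-\delta/2$. By induction every audit is regular, since all earlier ejections of honest workers are counted by $N_H$. At most $t+\eta t<2t$ workers are ejected, so the algorithm completes all epochs.

Every kept round is covered by a passed audit with the active set used in its sum. So each vector in that sum satisfies $\norm{x_i-g}\le16\Theta$. By (A1), $\norm{\nabla f(w_k)}\le\sqrt{2L\Delta}+L\gamma K$. By the choice of $q$, the sum does not wrap around, and $z_k$ is the exact mean of the active $x_i$.

\textbf{The error in one window.} Number the epochs of a window $1,\dots,J$. Let $A_1\supseteq\dots\supseteq A_J$ be the active sets at their passed audits. For an interval $I$ of epochs, let $u_i^I$ be the concatenated deviations in the kept rounds of $I$, and write $u_i^e$ for $u_i^{\{e\}}$. By Lemma~\ref{lem:audit}(i),
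\begin{equation}\label{eq:cert}
\norm{u^I}_{A_{\max I}}\le16\Theta\qquad\text{for every interval }I .
\end{equation}
In epoch $e$, split the sum of the active deviations as
\[
\sum_{i\in A_e}u_i^e=\sum_{i\in H}u_i^e-\sum_{i\in H\setminus A_J}u_i^e+\sum_{i\in A_J\setminus H}u_i^e+\sum_{i\in A_e\setminus A_J}u_i^e ,
\]
and concatenate each of the four terms over $e$. Lemma~\ref{lem:honest} bounds the first. The second and third are sums over fixed sets of at most $t$ workers. By \eqref{eq:subset}, their squared norms are at most $t\Lambda$ and $256t\Theta^2$.

The index set of the fourth term changes with $e$. We handle it by a dyadic decomposition, as in the Rademacher--Menshov inequality. Let $r=|A_1\setminus A_J|$. For $i\in A_1\setminus A_J$, let $e_i<n$ be the last epoch with $i\in A_{e_i}$. The binary expansion of $e_i$ partitions $\{1,\dots,e_i\}$ into dyadic intervals $(j2^l,(j+1)2^l]$ with distinct levels $0\le l<\lceil\log_2n\rceil$. Let $S_I$ be the set of workers whose partition contains $I$. Then $S_I\subseteq A_{\max I}$, and the fourth term equals $\sum_I\sum_{i\in S_I}u_i^I$, with each summand extended by zeros.

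Intervals of the same level are disjoint, and each worker uses at most one of them. By \eqref{eq:subset} and \eqref{eq:cert}, the contribution of one level has squared norm at most $256\Theta^2\sum_I|S_I|\le256r\Theta^2$. By the triangle inequality over the levels, the fourth term has squared norm at most $256Wr\Theta^2$. It vanishes if $\ell=1$, since then $J=1$.

\textbf{Summing over windows.} The numbers $r$ add up to at most $2t$ over the whole run. Let $N$ be the number of windows, increased by $W$ if $\ell>1$. Every active set has at least $n/2$ members, and $\norm{g-\nabla f(w)}^2\le s^2/n$ in every round. Therefore
\[
\sum_{k=0}^{K-1}\norm{z_k-\nabla f(w_k)}^2=O\Big(\frac{Ks^2}n+\frac{Nt\Lambda}{n^2}\Big).
\]
If $\ell=1$, then $N=K\le W$. If $\ell>1$, then $N\le2W$ and $\ell\le2K/W$. In both cases $N\le2W$ and $N\ell\le4K$, so
\[
N\Lambda=O\big(K(n\zeta^2+s^2)+ns^2\log^4n\big).
\]
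Substituting and dividing by $K$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $T$ be the number of steps. We use the following result of Arjevani et al.\ \cite[Theorem 3 and its proof]{arjevani}. Let $\varepsilon\le c\sqrt{L\Delta}$, fix a batch size, and let $d$ be large enough. There is a distribution over single-machine instances satisfying (A1) and (A2) such that, with probability at least $1/2$, any given randomized algorithm queries no point of gradient norm at most $\varepsilon$ in its first $\Omega(L\Delta\varepsilon^{-2}+L\Delta\sigma^2\varepsilon^{-4})$ batches. The queries in one batch share the oracle's randomness.

Give all workers this instance, and count the output as one more query. With batch size one, a single machine simulates the algorithm using $nT+1$ queries. With a noiseless oracle and batch size $n$, it needs $T+1$ batches. These two simulations give the first two terms.

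For the third term we may assume $\sigma\ge3\varepsilon$, since otherwise the second term dominates it. Work in one coordinate, with $w_0=0$, and put $p=9\varepsilon^2/\sigma^2$. Consider two instances, each common to all honest workers.
\begin{itemize}[nosep]
\item Instance 0 has $f(w)=Lw^2/2$ and exact gradients.
\item Instance 1 has $f(w)=Lw^2/2+3\varepsilon w$. A query returns $Lw+3\varepsilon/p$ with probability $p$, which we call a spike, and $Lw$ otherwise.
\end{itemize}
Both satisfy (A1)--(A3), and no point has gradient norm at most $\varepsilon$ in both. Suppose $T\le\alpha/(4p)$, and draw all spikes in advance. The expected number of workers with a spike is at most $t/4$, so with probability at least $3/4$ there are at most $t$ of them.

In that case, the adversary in instance 0 corrupts exactly those workers and runs them on the answers of instance 1. Otherwise it corrupts nobody. With probability at least $3/4$, the execution coincides with an attack-free execution on instance 1. The two success probabilities thus add up to at most $5/4<4/3$, a contradiction. Hence $T>\alpha\sigma^2/(36\varepsilon^2)$. \qed

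\section{Notes on security}\label{app:security}

\subsection{Evaluating a circuit with Beaver triples}

Every wire is held as two XOR shares. A server's input bit is shared as that bit and zero, and XOR and NOT gates are local. A triple consists of random sharings of uniform bits $a,b$ and of their product $ab$. To multiply wires $x$ and $y$, the servers open $x'=x\oplus a$ and $y'=y\oplus b$. They then compute shares of
\[
xy=ab\oplus x'b\oplus y'a\oplus x'y'
\]
locally. The two bits that a server receives are masked by the other server's shares of $a$ and $b$. They are therefore uniform and independent of its view so far. When an output wire is opened, the received share is determined by the output and the receiver's own share.

\subsection{Proof of Theorem~\ref{thm:privacy}}

The simulator runs the coalition and produces its incoming messages in order.
\begin{itemize}[nosep]
\item A share from a worker outside the coalition is a fresh uniform vector.
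\item If the coalition contains \textbf{S1}, the message from \textbf{S2} in \textbf{Open} is the opened sum minus the sum of the shares of \textbf{S1}.
\item The other server's random string in an audit is the XOR of the coins and the coalition's string.
\item In the circuit, the coalition's shares of the triples and the bits it receives at AND gates are uniform. The final shares are computed from the verdict.
\item The models and active sets are computed from the opened sums and the verdicts.
\end{itemize}
Each sum and verdict depends on the other server's shares only through the workers' values, the coins, and the shares already in the view. By induction over the messages, the simulated view has the same joint distribution with the workers' values and the outputs as the real view.

The verdicts are determined by at most $2t$ pairs, each consisting of an audit number and a worker. There are at most $(1+nt(W+2))^{2t}=2^{O(t\log n)}$ such lists. \qed

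\end{document}
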